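# A Counting Bound for Variant Satisfiability in Initial Algebras with Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variant satisfiability decides quantifier-free formulas in the initial algebra of a theory with the finite variant property and OS-compact constructors. Gutiérrez and Meseguer extended it to user-defined predicates whose complements are described by *negative constrained patterns*. We prove a limit on this method when the constructor axioms are the usual ones: commutativity, associativity-commutativity and identity. In any theory of this kind, an existential formula of size $n$ has either infinitely many solutions or at most $2^{O(n^3)}$, and the exponent is optimal. Hence some simple decidable data types have no such specification, *whatever hidden sorts, functions and predicates are added*. Examples are binary lists with length, and finite sets of numbers with the predicate "some member exceeds $N$". We also show that negative patterns may need non-elementary size, and that without them a single sort predicate can make satisfiability undecidable.

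## 1 Introduction

A theory-generic decision procedure is useful to the extent that users can fit their data types to its hypotheses. This often takes a change of specification. Addition defined by recursion over $0$ and successor is outside the scope of variant satisfiability [14], but it comes within scope when $0$, $1$ and an associative-commutative $+$ are taken as constructors. The failure of one specification therefore says little about the data type. Indeed, if only convergence is required, hidden functions suffice to specify every computable data type [1].

Gutiérrez and Meseguer [8] decide quantifier-free (QF) satisfiability in an initial algebra under three conditions, stated precisely in Section 2.

1. The theory has the *finite variant property* (FVP): finitely many patterns describe the normal forms of the instances of any term.
2. The constructors, leaving aside some predicates, are *OS-compact*: finitely many disequalities over infinite sorts can be satisfied together unless the equations refute one of them.
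3. Each predicate left aside has *negative constrained patterns*: a finite list of patterns, guarded by disequalities, describes where it is false.

We ask how far these conditions reach when the user may change the specification at will.

Consider their theory of finite sets of natural numbers, and add a predicate $\mathit{exceeds}(N,X)$ saying that some member of $X$ is greater than $N$. Two rewrite rules define it, conditions (1) and (2) hold, and QF satisfiability is in NP. It is plausible that this particular specification has no negative patterns. But one could try to store the maximum with each set, or introduce a sort of bounded sets, or represent numbers differently. We show that all such attempts fail if the constructor axioms are *ACCU*, that is, made of commutativity, associativity-commutativity and identity axioms.

Call a theory *admissible* if it satisfies (1)–(3) and has ACCU constructor axioms. Its constructors may also obey rewrite rules. Our results are as follows.

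- In an admissible theory, a finite set defined by an existential formula of size $n$ has at most $2^{O(n^3)}$ elements. One fixed admissible theory attains $2^{\Omega(n^3)}$ (Theorem 1).
- Sets of numbers with $\mathit{exceeds}$, binary lists with length, and $(\mathbb N,1,+,2^x)$ have no admissible specification. They cannot even be encoded injectively in an admissible theory by existential formulas (Theorem 2).
- Over a fixed signature of free constructors modulo ACCU axioms, the least size of negative patterns, when they exist, has no elementary bound in the size of the predicate's definition (Theorem 3).
- Condition (3) cannot be dropped. A fixed theory satisfying (1) and (2), with one associative-commutative symbol and one sort predicate, encodes every computable structure and has undecidable QF satisfiability (Theorem 4).

The counting bound rests on two ideas. First, every solution is an instance of a tuple of terms that satisfies all the relevant equations and has a ground instance with a short description. That instance may violate the disequalities of the formula. Second, when there are finitely many solutions, OS-compactness forces all ground instances of the tuple to be equal. The short description is then a description of the original solution.

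Section 2 fixes the setting. Section 3 constructs these tuples of terms. Section 4 proves the bound and its consequences, and Section 5 removes condition (3). Section 6 discusses related work and conclusions.

## 2 Order-Sorted Rewriting, Variants, and Negative Patterns

We follow the terminology of [8,14]. Signatures are finite, order-sorted and preregular, with non-empty sorts. Thus every term $t$ has a least sort $ls(t)$, and the least sort of $f(t_1,\dots,t_k)$ depends only on $f$ and the $ls(t_i)$.

A *decomposition* $\mathcal R=(\Sigma,B,R)$ has regular, linear axioms $B$ and rules $R$ that are sort-decreasing, terminating, confluent and strictly coherent modulo $B$. Its initial algebra $C_{\mathcal R}$ consists of the irreducible ground terms modulo $B$. By strict coherence, a term that is $B$-equal to an irreducible term is irreducible.

A *variant* of $t$ is a pair $(u,\sigma)$, where $\sigma$ is a normalized substitution and $u$ is the normal form of $t\sigma$. The decomposition is *FVP* if each $t$ has finitely many variants of which all its variants are instances modulo $B$ [4,5].

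A sort is *finite* if it has finitely many elements in the initial algebra. A disequality $u\ne v$ is *consistent* if $u=v$ is not derivable. A theory is *OS-compact* if its finite sorts can be effectively recognized and listed, it has a decidable word problem and a finitary unification algorithm, and:

**(C)** Every finite set of consistent disequalities whose variables have infinite sorts is satisfiable in the initial algebra.

Predicates are function symbols into a fresh sort $\mathit{Pred}$ with a constant $tt$. This sort is unrelated to the other sorts, called *data sorts*, and is not an argument sort of any symbol.

Let $\Sigma=\Delta\uplus\Omega_c\uplus\Omega_\Pi$ consist of defined functions, constructors (including $tt$ and possibly some predicates), and the remaining predicates. Let $R=R_\Delta\uplus R_c\uplus R_\Pi$ and $B=B_\Delta\uplus B_c$ be split accordingly. The conditions of [8] are the following.

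**(1)** $\mathcal R$ is FVP and protects its constructor decomposition $(\Omega_c\uplus\Omega_\Pi,B_c,R_c\uplus R_\Pi)$. The axioms $B$ have a finitary unification algorithm, and both sides of each axiom in $B_\Delta$ are non-variable $\Delta$-terms. The rules of $R_\Pi$ have the form $p(\bar u)\to tt$ with $p\in\Omega_\Pi$.

**(2)** $\mathcal R_c=(\Omega_c,B_c,R_c)$ is OS-compact and is the constructor decomposition of $(\Delta\uplus\Omega_c,B,R_\Delta\uplus R_c)$. The sort $\mathit{Pred}$ is not one of its finite sorts.

**(3)** Each $p\in\Omega_\Pi$ has finitely many *negative patterns* $(\bar v_j,D_j)$. Here $\bar v_j$ is a tuple of $\Omega_c$-terms with variables $\bar y_j$, and $D_j$ is a conjunction of $\Omega_c$-disequalities in these variables. In $C_{\mathcal R}$,
$$p(\bar x)\ne tt\iff\bigvee_j\exists\bar y_j\,(\bar x=\bar v_j\wedge D_j).$$

The version of (3) in [8] also asks that certain instances of the patterns be irreducible. Our bounds hold without that requirement.

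**Definition 1.** The axioms $B_c$ are *ACCU* if they are commutativity, associativity and left or right identity axioms for binary symbols, and every associative symbol is commutative. We adopt the usual conventions:

- A symbol has at most one identity element, which is a constant.
- Axioms apply to all subsort-overloaded typings of their symbol.
- Rearranging a term by associativity and commutativity gives a term of the same least sort. Erasing an identity element never raises the least sort.

A decomposition is *admissible* if it satisfies (1)–(3) and $B_c$ is ACCU.

Free constructors modulo ACCU axioms are OS-compact [14]. We abbreviate "associative and commutative" by AC.

An *atom* is an equation between $(\Delta\uplus\Omega_c)$-terms or an equation $p(\bar t)=tt$ with $p\in\Omega_\Pi$. An *existential formula* has the form $\varphi(\bar x)=\exists\bar y\,\psi$, where $\psi$ is built from atoms by $\wedge,\vee,\neg$ and all variables have data sorts. Its *size* is its number of symbol occurrences. Its *solutions* are the assignments to its free variables that satisfy it in $C_{\mathcal R}$.

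**Example 1** (Sets of Numbers). The theory $\mathit{NatSet}$ of [8] has sorts $\mathit{Nat}<\mathit{NatSet}$, so a number is also a singleton set. Numbers are built from $0$, $1$ and an AC symbol $+$ with identity $0$. Sets are built with $\emptyset$ and an AC symbol $\cup$, with rules for identity and idempotency. There are also an inclusion predicate and the defined functions maximum, minimum and monus on numbers. This theory is FVP with OS-compact constructors [8, Examples 1 and 2]. We add $\Omega_\Pi=\{\mathit{exceeds}\}$, with the rules
$$\mathit{exceeds}(N,\,N+M+1)\to tt,\qquad \mathit{exceeds}(N,\,(N+M+1)\cup X)\to tt.$$

A term matching one of these rules still matches one after its arguments are normalized, so the extension is convergent. The term $\mathit{exceeds}(x,y)$ has a complete set of three variants. Since FVP can be checked on the terms $f(x_1,\dots,x_k)$ [2], conditions (1) and (2) hold.

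QF satisfiability for numbers, union, inclusion and $\mathit{exceeds}$ is in NP (compare [12]). After flattening and guessing truth values, we have linear arithmetic constraints and literals $X=Y\cup Z$, $X=\emptyset$, $X=\{N\}$, $X\ne Y$, and $\mathit{exceeds}(N,X)$ or its negation. Given a solution, collect the values of the number variables, one witness for each $X\ne Y$, and one for each positive $\mathit{exceeds}$ literal. Intersecting every set with this collection preserves all the literals. It thus suffices to guess a membership table for linearly many distinct unknown numbers and to solve an existential Presburger formula.

**Example 2** (Hereditarily Finite Multisets). The theory $\mathit{HM}$ has one data sort, a constant $0$, a unary constructor $g$, and an AC constructor $+$ with identity $0$. It has no rules and $\Omega_\Pi=\emptyset$. To make $\mathit{Pred}$ infinite, as (2) asks, we put a unary predicate without rules in $\Omega_c$. Then $\mathit{HM}$ is admissible. Its data are the finite multisets of terms $g(t)$.

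We will use the following bound.

**Lemma 1** (Pottier [16]). *Let $D$ be an integer matrix of rank $r$ in which the absolute values in each row sum to at most $\ell$. Every componentwise minimal non-zero solution $\xi\in\mathbb N^m$ of $D\xi=0$ satisfies $\sum_i\xi_i\le(1+\ell)^r$.*

## 3 Values and Their Generic Copies

Throughout this section $\mathcal R$ is admissible and $A=C_{\mathcal R_c}$. The algebras $A$ and $C_{\mathcal R}$ have the same elements at data sorts. Constants in $O(\cdot)$ depend only on $\mathcal R$.

Let $B_0$ consist of the associativity and commutativity axioms of $B_c$. For a ground $\Omega_c$-term $t$, let $t^\circ$ be the result of erasing identity elements as long as $B_c$ permits. Then $t=_{B_c}u$ iff $t^\circ=_{B_0}u^\circ$.

A *value* is an irreducible ground $\Omega_c$-term $t$ with $t=t^\circ$, taken modulo $B_0$. Subterms of values are values, and so are non-empty subsums of a value with an AC root. Each element of $A$ is represented by exactly one value, and we identify the two. A value $z$ lies in $A_s$ iff $ls(z)\le s$.

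**Definition 2.** Let $Z$ be a finite set of values. A *fact* of $Z$ is a true equation
$$z=_{B_0}f(z_1,\dots,z_k),\qquad f\in\Omega_c,\quad k\ge0,\quad z,z_1,\dots,z_k\in Z.$$
A *copy* of $Z$ is an injective map $\gamma:Z\to A$ such that $\gamma(z)\in A_{ls(z)}$ for all $z$, and $\gamma(z)=f(\gamma(z_1),\dots,\gamma(z_k))$ holds in $A$ for every fact.

Facts involve no rewrite rules. Nevertheless, the facts about linearly many values certify any solution.

**Lemma 2.** *Let $\bar a$ be a solution of an existential formula $\varphi$ of size $n$. There is a set $Z$ of $O(n)$ values, containing the entries of $\bar a$, such that $\gamma(\bar a)$ is a solution of $\varphi$ for every copy $\gamma$ of $Z$.*

*Proof.* We first remove $\Omega_\Pi$. Push negations to the atoms and replace each literal $p(\bar t)\ne tt$ using (3). A term $p(\bar b)$ with irreducible arguments equals $tt$ iff a rule applies at its root. So $p(\bar t)=tt$ can be replaced by the disjunction of the formulas $\exists\bar y\,(\bar t=\bar u)$ over the rules $p(\bar u)\to tt$, with fresh rule variables $\bar y$. Predicates are not nested, so the size stays $O(n)$. We may thus assume that $\varphi=\exists\bar y\,\psi$ contains no symbol of $\Omega_\Pi$.

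Extend $\bar a$ to an assignment $\sigma$ satisfying $\psi$. Put into $Z$ the values under $\sigma$ of all variables and all subterms of $\psi$.

Consider a subterm $f(t_1,\dots,t_k)$ of $\psi$, with argument values $b_1,\dots,b_k$ and value $b$. Fix once and for all a finite complete set of variants of $f(x_1,\dots,x_k)$ for each typing of $f$. One of them, say $(v,\{\bar x\mapsto\bar u\})$, satisfies
$$u_i\rho=_Bb_i\quad(1\le i\le k),\qquad v\rho=_Bb$$
for some $\rho$. No axiom of $B_\Delta$ applies to an $\Omega_c$-term. Hence $u_i\rho$ and $v\rho$ are irreducible ground $\Omega_c$-terms, and these equalities hold modulo $B_c$. For every subterm $t$ of $\bar u$ or $v$, add the value $z_t=(t\rho)^\circ$ to $Z$. Note that $z_{u_i}=b_i$ and $z_v=b$. Each subterm of $\psi$ contributes a bounded number of values, so $|Z|=O(n)$.

Let $\gamma$ be a copy of $Z$. For the subterm just considered, the assignment $\rho'(y)=\gamma(z_y)$ is well sorted. We claim that every subterm $t$ of $\bar u$ or $v$ evaluates to $\gamma(z_t)$ under $\rho'$. This is clear for variables. For $t=f'(s_1,\dots,s_l)$ there are two cases.

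- No identity can be erased in $f'(z_{s_1},\dots,z_{s_l})$. Then $z_t=_{B_0}f'(z_{s_1},\dots,z_{s_l})$ is a fact, and the claim follows by induction.
- One argument is an erasable identity $e$ of $f'$, and $z_t$ is the other argument. The nullary fact for $e$ gives $\gamma(e)=e$. The claim follows by induction and the identity axiom.

The equation $f(\bar u)=v$ holds in $C_{\mathcal R}$, so the claim gives $f(\gamma(b_1),\dots,\gamma(b_k))=\gamma(b)$. By induction, a subterm of $\psi$ with value $b$ under $\sigma$ has value $\gamma(b)$ under the well-sorted assignment $\gamma\circ\sigma$. As $\gamma$ is injective, every atom keeps its truth value. ∎

Next we define the short descriptions. Fix a finite set $K$ of values containing every element of every finite sort, and one element $\kappa_s$ of each infinite sort $s$. For an AC symbol $+$, write $\alpha\cdot t$ for the sum of $\alpha$ copies of $t$. Summands with coefficient $0$ are omitted.

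**Definition 3.** An *$m$-program* is a sequence of ground terms $t_1,\dots,t_m$ in which each $t_i$ is one of the following:

1. a member of $K$;
2. a symbol of $\Omega_c$ applied to earlier terms of the sequence;
3. a non-empty sum $\sum_{j<i}\alpha_j\cdot t_j+\sum_{\kappa\in K}\beta_\kappa\cdot\kappa$ for an AC symbol $+$, with $\alpha_j\le4^m$ and $\beta_\kappa\le20^{m^2}$.

Since $K$ and $\Omega_c$ are fixed, each term can be chosen in $2^{O(m^2)}$ ways. So there are $2^{O(m^3)}$ $m$-programs modulo $B_0$.

**Lemma 3** (Generic Copy). *Let $Z$ be a set of $m$ values. There are $\Omega_c$-terms $\theta(z)$, for $z\in Z$, whose variables have infinite sorts, and ground substitutions $\tau$ and $\tau_0$, such that:*

*(a) $ls(\theta(z))=ls(z)$ and $\theta(z)\tau=_{B_0}z$ for all $z\in Z$;*

*(b) $\theta(z)=_{B_0}f(\theta(z_1),\dots,\theta(z_k))$ for every fact $z=_{B_0}f(z_1,\dots,z_k)$;*

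*(c) suitably ordered, the terms $\theta(z)\tau_0$ form an $m$-program modulo $B_0$.*

*Proof.* For a value $w$, let $\widehat w$ be $w$ itself if $ls(w)$ is finite, and otherwise a variable $y_w$ of sort $ls(w)$. Put $\tau(y_w)=w$ and $\tau_0(y_w)=\kappa_{ls(w)}$. Thus $\widehat w\tau=w$ and $\widehat w\tau_0\in K$.

*Decomposing sums.* We carry out the following for each AC symbol $+$. Let $Z_+$ be the set of members of $Z$ with root $+$. Call a value *alien* if its root is not $+$. Every value is uniquely a sum of aliens, an alien being a sum with one summand. For an alien $e$, let $\mu_e(z)$ be its multiplicity in $z$. The vector $\mu_e\in\mathbb N^Z$ solves the linear system
$$\xi(z)=\xi(z_1)+\xi(z_2)\qquad\text{for all facts } z=_{B_0}z_1+z_2. \tag{I}$$

Let $H$ be the set of minimal non-zero solutions of (I) in $\mathbb N^Z$. Every solution in $\mathbb N^Z$ is a sum of members of $H$. By Lemma 1 their entries are at most $4^m$, so $|H|\le(4^m+1)^m\le5^{m^2}$.

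Let $H_0$ consist of the members of $H$ that vanish on $Z\setminus Z_+$. On $Z\setminus Z_+$ the vector $\mu_e$ is zero, except that $\mu_e(e)=1$ when $e\in Z$. We can therefore write
$$\mu_e=h_e+\sum_{h\in H_0}\lambda_{e,h}\,h,\qquad\lambda_{e,h}\in\mathbb N,$$
where $h_e\in H$ if $e\in Z$, and $h_e=0$ otherwise.

Let $H_1$ consist of those $h\in H_0$ for which some $\lambda_{e,h}$ is positive. For $h\in H_1$ put $w_h=\sum_e\lambda_{e,h}\cdot e$. Some $z\in Z_+$ has $h(z)\ge1$, and $w_h$ is a subsum of that $z$, hence a value. Comparing multiplicities gives
$$z=_{B_0}\sum_{e\in Z\setminus Z_+}h_e(z)\cdot e+\sum_{h\in H_1}h(z)\cdot w_h\qquad(z\in Z). \tag{II}$$

*Defining $\theta$.* We use induction on the size of $z$.

- If $z$ has an AC root $+$, put
$$\theta(z)=\sum_{e\in Z\setminus Z_+}h_e(z)\cdot\theta(e)+\sum_{h\in H_1}h(z)\cdot\widehat{w_h}. \tag{III}$$
Every $e$ with $h_e(z)>0$ is a proper summand of $z$, so $\theta(e)$ is already defined.
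- If $z=f(z_1,\dots,z_k)$, where $f$ is not AC, $k\ge0$ and all $z_i\in Z$, put $\theta(z)=f(\theta(z_1),\dots,\theta(z_k))$.
- Otherwise put $\theta(z)=\widehat z$.

*Checking the properties.* By (II) and induction, $\theta(z)$ arises from a $B_0$-rearrangement of $z$ by replacing subterms with terms of the same least sort, and $\tau$ undoes these replacements. This proves (a).

For (b), suppose first that $f$ is not AC. Then $z$ determines its arguments, up to order if $f$ is commutative, and the second clause applies to $z$. Now consider a fact $z=_{B_0}z_1+z_2$ with $+$ AC. Equation (III) also holds at members of $Z\setminus Z_+$, where its right-hand side has the single summand $\theta(z)$. So it holds for $z$, $z_1$ and $z_2$. All the vectors $h_e$ and $h$ solve (I), and hence $\theta(z)=_{B_0}\theta(z_1)+\theta(z_2)$.

For (c), order $Z$ by size and apply $\tau_0$. In (III) the coefficients $h_e(z)$ are at most $4^m$. Each $\widehat{w_h}$ becomes a member of $K$, and collecting equal members gives coefficients at most $4^m|H|\le20^{m^2}$. The other two clauses give the first two forms in Definition 3. ∎

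## 4 Finite Definable Sets in Initial Algebras with Predicates

The map $z\mapsto\theta(z)\tau_0$ need not be injective, so it need not be a copy of $Z$. OS-compactness closes this gap.

**Theorem 1.** *For every admissible $\mathcal R$ there is a constant $c$ such that every existential formula of size $n$ has either infinitely many solutions in $C_{\mathcal R}$ or at most $2^{cn^3}$. In $\mathit{HM}$ there are existential formulas of size $O(k)$ whose number of solutions is finite and $2^{\Omega(k^3)}$.*

*Proof.* Let $\varphi$ have size $n$ and exactly $J$ solutions, with $J$ finite, and let $\bar a$ be one of them. Take $Z$ from Lemma 2 and $\theta,\tau,\tau_0$ from Lemma 3. We claim that
$$\theta(a)\tau_0\ \text{evaluates to}\ a\ \text{in}\ A,\quad\text{for every entry }a\text{ of }\bar a. \tag{IV}$$

Suppose this fails for $a$. Let $\theta_0,\dots,\theta_J$ be renamings of $\theta$ with pairwise disjoint variables. Consider the disequalities

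- $\theta_i(z)\ne\theta_i(z')$, for all $i$ and all distinct $z,z'\in Z$ whose sorts are in the same connected component;
- $\theta_i(a)\ne\theta_j(a)$, for all $i<j$.

Each of them is satisfiable in $A$ on its own, and is therefore consistent. For the first kind use $\tau$. For the second use $\tau$ on the variables of $\theta_i$ and $\tau_0$ on those of $\theta_j$. All variables have infinite sorts, so by (C) one assignment satisfies them all.

Let $\gamma_i(z)$ be the value of $\theta_i(z)$ under this assignment. By Lemma 3(a,b) and the disequalities of the first kind, each $\gamma_i$ is a copy of $Z$. By Lemma 2, the tuples $\gamma_0(\bar a),\dots,\gamma_J(\bar a)$ are solutions of $\varphi$. The disequalities of the second kind make these $J+1$ solutions distinct. This contradiction proves (IV).

By (IV) and Lemma 3(c), every solution is determined by an $m$-program with $m=O(n)$, together with at most $n$ indices into it. There are $2^{O(n^3)}$ such data.

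For the lower bound, take the following formula over $\mathit{HM}$, with the $e_i$ and $s_i$ existentially quantified:
$$e_1=g(0)\ \wedge\bigwedge_{1\le i<k}e_{i+1}=g(e_i)\ \wedge\ s_0=e_1+\dots+e_k\ \wedge\bigwedge_{0\le i<k}s_{i+1}=s_i+s_i\ \wedge\ x_1+\dots+x_k=s_k.$$
It has size $O(k)$. A solution distributes $2^k$ copies of each of $k$ distinct summands among $x_1,\dots,x_k$. The number of solutions is therefore
$$\binom{2^k+k-1}{k-1}^{k}\ \ge\ (2^k/k)^{k(k-1)}=2^{\Omega(k^3)}.\qquad∎$$

**Data Types without Admissible Specifications.** Counting solutions does not depend on how data are represented. This allows Theorem 1 to exclude all admissible specifications of a data type at once.

**Definition 4.** Let $\mathfrak M$ be a many-sorted structure with a finite signature. An *encoding* of $\mathfrak M$ in $\mathcal R$ maps each sort of $\mathfrak M$ injectively into a finite product of data sorts of $C_{\mathcal R}$. The images of the following must be definable by existential formulas: each sort, the graph of each function, each relation, and the complement of each relation.

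A specification of $\mathfrak M$ with hidden sorts and symbols makes $\mathfrak M$ a reduct of $C_{\mathcal R}$, so it is an encoding. Encodings also allow error elements, and representations that satisfy an existentially definable invariant.

**Theorem 2.** *None of the following structures has an encoding in an admissible theory:*

*(a) $(\mathbb N,1,+)$ with the finite subsets of $\mathbb N$ and the relation $\mathit{exceeds}$;*

*(b) $(\mathbb N,1,+)$ with the lists over $\{0,1\}$ and the length function;*

*(c) $(\mathbb N,1,+,\,x\mapsto2^x)$.*

*The same holds for every structure with the same satisfiable QF formulas as one of these.*

*Proof.* Suppose that $\mathfrak M$ has an encoding in an admissible theory, and let $\varphi$ be an existential formula of size $n$ over $\mathfrak M$. Push negations to the atoms and name all subterms by new variables. This gives a formula of size $O(n)$ with literals $x=y$, $x\ne y$, $y=f(\bar x)$, $r(\bar x)$ and $\neg r(\bar x)$.

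Replace each variable by a tuple restricted to the image of its sort. Compare tuples coordinatewise, and replace the other literals by their existential definitions. The result has size $O(n)$, and its solutions correspond bijectively to those of $\varphi$. By Theorem 1, $\varphi$ has infinitely many solutions or at most $2^{O(n^3)}$.

The conjunction $N_0=1\wedge\bigwedge_{i<k}N_{i+1}=N_i+N_i$ has size $O(k)$ and forces $N_k=2^k$. In the three cases, conjoin it with
$$\neg\,\mathit{exceeds}(N_k,X),\qquad \mathit{length}(L)=N_k,\qquad x+y=2^{N_k}.$$
The numbers of solutions are $2^{2^k+1}$, $2^{2^k}$ and $2^{2^k}+1$. For large $k$ each violates the bound.

Finally, "$\varphi$ has at least $j$ solutions" is expressed by the satisfiability of a QF formula. So these counts are the same in any structure with the same satisfiable QF formulas. ∎

All three structures have decidable QF satisfiability, by Example 1, [20] and [17]. Theorem 2 also applies to their expansions, since an encoding restricts to any reduct. In particular it applies to the whole algebra of Example 1.

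**The Size of Negative Patterns.** Theorem 1 also bounds from below the cost of meeting condition (3) when it can be met. Let $T(0)=0$ and $T(d+1)=2^{T(d)}$.

**Theorem 3.** *For every $d\ge1$ there is a unary predicate $p_d$, defined by rules of total size $O(d^2)$, such that $\mathit{HM}$ extended by $p_d$ is admissible and every set of negative patterns for $p_d$ has total size $\Omega(T(d-1)^{1/3})$.*

*Proof.* Define contexts by $C_0[t]=t$ and $C_{i+1}[t]=y_i+g(C_i[t])$, with distinct variables $y_i$. The rules are
$$p_d(C_d[x])\to tt,\qquad p_d\big(C_i[x+g(z)+g(z)]\big)\to tt\quad(0\le i<d).$$
Rewriting takes at most one step, with result $tt$. So the extension is convergent, and unification with the left-hand sides gives finite complete sets of variants.

Let $L_d$ be the set where $p_d$ is false, using the same definition for $d=0$. Then $L_0=\emptyset$. A multiset belongs to $L_{d+1}$ iff it has no repeated summand and all its summands are of the form $g(t)$ with $t\in L_d$. Hence $|L_d|=T(d)$. Listing $L_d$ gives ground negative patterns, so (3) holds.

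Negative patterns of total size $n$ define $L_d$ by an existential formula of size $O(n)$ over the fixed theory $\mathit{HM}$. Theorem 1 gives $2^{T(d-1)}\le2^{O(n^3)}$. ∎

## 5 Initial Algebras without Negative Patterns

Example 1 satisfies (1) and (2) and is decidable. One might therefore hope for a procedure that needs only those two conditions. This fails already for a *sort predicate*, which tests membership in a subsort.

**Theorem 4.** *There is a decomposition $\mathcal U$ satisfying (1) and (2) in which every computable structure with a finite signature has an encoding, and for which QF satisfiability in $C_{\mathcal U}$ is undecidable. Its only axioms make one symbol AC, it has $\Delta=\emptyset$, and $\Omega_\Pi$ consists of one sort predicate.*

*Proof.* Let $\mathbb P$ be the set of positive integers. Fix a universal counter machine [15] with $d\ge4$ counters, shifted to range over $\mathbb P$, an initial state $q_0$ and a halting state $q_h$. We choose it so that every recursively enumerable $S\subseteq\mathbb P^3$ has an index $e$ with this property: the machine reaches $q_h$ from $(q_0;e,a,b,c,1,\dots,1)$ iff $(a,b,c)\in S$.

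*The signature.* The data sorts are $\mathit{XNum}<\mathit{Num}$ and $\mathit{XRun}<\mathit{Run}$. Besides $tt$, the constructors are:

- $1:\mathit{Num}$, and an AC symbol $+$ on $\mathit{Num}$;
- $\mathit{nil}:\mathit{Run}$, and $q:\mathit{Num}^d\,\mathit{Run}\to\mathit{Run}$ for each state $q$;
- $\bot:\mathit{XRun}$, $\ g:\mathit{Num}\to\mathit{XNum}$, $\ r:\mathit{Num}\to\mathit{XRun}$, and $o:\mathit{Num}\to\mathit{Pred}$.

We overload $+$ and each $q$ so that the result has the smaller sort as soon as some argument has sort $\mathit{XNum}$ or $\mathit{XRun}$. A ground data term then has one of these two sorts iff it contains $g$, $r$ or $\bot$. Call the other ground data terms *pure*. Modulo AC, the pure terms of sort $\mathit{Num}$ are the elements of $\mathbb P$.

*The rules.* For states $q,q'$, consider the tuples $(\bar a,\bar b)\in\mathbb P^{2d}$ for which $(q;\bar a)\to(q';\bar b)$ is not a machine step. They form a Presburger-definable set, which is semilinear [7]. Split each linear component according to which periods have a positive coefficient. This gives a finite set $\mathit{Bad}_{q,q'}$ of tuples $(\bar u,\bar v)$ of terms over $1$ and $+$ whose instances in $\mathbb P$ are exactly those tuples.

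The rules $R_c$, with variables of sorts $\mathit{Num}$ and $\mathit{Run}$, are
$$\begin{aligned}
q(\bar x,\bot)&\to\bot&&\text{for all }q,\\
q(\bar x,\mathit{nil})&\to\bot&&\text{for }q\ne q_h,\\
q(\bar u,q'(\bar v,L))&\to\bot&&\text{for }(\bar u,\bar v)\in\mathit{Bad}_{q,q'}.
\end{aligned}$$
The sort predicate $\mathit{junk}:\mathit{Run}\to\mathit{Pred}$ has the single rule $\mathit{junk}(X)\to tt$, with $X$ of sort $\mathit{XRun}$.

*Convergence and FVP.* The rules decrease size and are sort-decreasing. They are strictly coherent because their left-hand sides have free root symbols. Terms of sort $\mathit{Num}$ are irreducible. After one step, a term of sort $\mathit{Run}$ ends in $\bot$, so its only normal form is $\bot$. Likewise, the only normal form of a reducible term of sort $\mathit{Pred}$ is $tt$. This gives confluence.

Let $t$ be a term and $\sigma$ a normalized substitution. If $t\sigma$ is irreducible, the identity variant covers it. Otherwise a redex occurs at a non-variable position of $t$. Then $\sigma$ is an instance of one of the finitely many most general AC-unifiers of a subterm of $t$ with a left-hand side. That unifier, restricted to the variables of $t$, is normalized because $\sigma$ is, and it yields the same normal form, $\bot$ or $tt$. So both $\mathcal U$ and its part without $\mathit{junk}$ are FVP.

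*OS-compactness.* All sorts are infinite. Convergence decides the word problem, and FVP gives a finitary unification algorithm [5].

To prove (C), take finitely many consistent disequalities and normalize their sides. Let $W$ be the set of their subterms, let $N$ exceed the size of every term in $W$, and let $x_1,\dots,x_k$ be the variables. Let $\tau$ send $x_i$ to
$$g^{iN}(1),\qquad r(g^{iN}(1)),\qquad\text{or}\qquad o(g^{iN}(1)),$$
whichever fits its sort. For $t\in W$, a maximal chain $g^j(1)$ in $t\tau$ with $j\ge N$ comes from the variable $x_{\lfloor j/N\rfloor}$. So $t$ can be read back from $t\tau$, and $\tau$ is injective on $W$ modulo AC.

Moreover, $t\tau$ is irreducible. A redex in it would have the form $s\tau=_{AC}l\rho$, with $s\in W$ and $l$ a left-hand side. Each maximal subterm of $s\tau$ with root $g$ or $r$ is $s'\tau$ for some $s'\in W$. Replace each such subterm by $s'$. By injectivity, this replacement is well defined modulo AC and turns $s\tau$ into $s$. It turns $l\rho$ into an instance of $l$, because $l$ contains neither $g$ nor $r$ and its variables have maximal sorts. So $s$ would be reducible, which it is not. Thus $\tau$ satisfies all the disequalities.

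*Definable relations.* The literal
$$\mathit{junk}\big(q_0(e,x,y,z,1,\dots,1,L)\big)\ne tt$$
holds at irreducible ground $x,y,z,L$ iff the argument of $\mathit{junk}$ is pure and irreducible. A pure term of sort $\mathit{Run}$ is a list of configurations. A non-empty such list is irreducible iff consecutive configurations form machine steps and the last state is $q_h$. Quantifying $L$ existentially therefore defines the relation with index $e$.

A non-recursive relation gives the undecidability of QF satisfiability. The graph of a computable pairing function is among the definable relations, so every recursively enumerable relation on $\mathbb P$, of any arity, is existentially definable. This includes the domains, function graphs, relations and complements of relations of any computable structure presented on $\mathbb P$. ∎

## 6 Related Work and Conclusions

Variants and FVP are due to Comon-Lundh and Delaune [4] and were developed in [5,2]. Variant satisfiability is due to Meseguer [14], building on Comon's notion of compactness [3]. It was implemented in [18] and extended to predicates with negative patterns in [8], the closest work to ours. The negative examples in [4,8] show that particular theories, in particular signatures, lack FVP or OS-compactness. The pumping lemmas of [11] prove non-definability over a given free data type. Theorem 2 differs in ranging over all admissible specifications of a data type. We know of no earlier bound on the size of their finite definable sets.

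The decomposition of sums in Lemma 3 comes from AC-unification [19]. Complete sets of AC-unifiers can be doubly exponential [9], so counting unifiers does not give Theorem 1. We count their instances under $\tau_0$, and use OS-compactness to show that no solution is lost. That step is analogous to the fact that a morphism from an irreducible variety is constant if its image is finite.

Describing the complement of a set of patterns by other patterns goes back to Lassez and Marriott [13] and was studied modulo AC by Fernández [6]. The idea in Section 5 of making every incorrect computation reducible is the familiar one behind the undecidability of ground reducibility modulo AC [10]. We add constructors that restore OS-compactness and a sort predicate that excludes them again.

With ACCU constructor axioms, conditions (1)–(3) limit finite existentially definable sets to $2^{O(n^3)}$ elements, and this bound is attained. Under (1) and (2) alone, one theory encodes every computable structure. A generic procedure covering Example 1 with such axioms therefore needs different hypotheses, and omitting (3) is not enough. Two questions remain open here. The first is whether constructor axioms other than ACCU, which [8] permits when they have finitary unification, can specify the structures of Theorem 2. The second is whether those structures can be obtained as quotients of definable sets in admissible theories, since our encodings are injective.
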